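# On the Computational Price of Pure Privacy in PAC Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether approximate differential privacy can be computationally easier than pure differential privacy. Assuming indistinguishability obfuscation and the SXDH assumption, both with subexponential security, we construct a concept class over $\{0,1\}^d$ that is PAC learnable in polynomial time with $(\varepsilon,\delta)$-privacy for $\delta=2^{-d^{\Omega(1)}}$, but has no polynomial-time pure private learner. The lower bound holds for improper learners, and it extends to concentrated privacy, Rényi privacy and replicability. The class also has an efficient online learner that makes one mistake.

The separation follows from a hierarchy theorem. For every efficiently computable $R$ between $1$ and $2^{d^{\Omega(1)}}$, we give a class for which the smallest $\delta$ that an efficient $n$-sample learner can attain is $1/(nR)$, up to a factor $O(d)$. Hence the parameter $\delta$ admits no general efficient amplification.

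## 1 Introduction

A learning algorithm can be stable in several senses: it can be private, replicable, or based on statistical queries. The statistical relations among these notions are largely understood. Kalavasis, Karbasi, Velegkas and Zhou [KKVZ24] organized what is known about their *computational* relations into a landscape of transformations and separations. Two of the notions in that landscape come from a single definition.

**Definition 1.1** (Differential Privacy; [DMNS06, DKM+06]). An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-differentially private (DP) if, for all datasets $S,S'$ that differ in one example and all events $E$,
$$\Pr[\mathcal A(S)\in E]\le e^{\varepsilon}\Pr[\mathcal A(S')\in E]+\delta .$$
The guarantee is *pure* if $\delta=0$, and *approximate* otherwise.

The landscape of [KKVZ24] has an arrow from pure to approximate privacy, which holds by definition. It records nothing in the opposite direction. Sample complexity cannot settle that direction, because every class whose concepts have polynomial-length descriptions has a pure DP learner with polynomially many samples [KLN+11]. Any obstruction has to be computational.

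### 1.1 Our Contributions

All our results concern distribution-free realizable PAC learning. Learners may output any efficiently evaluable hypothesis.

**Pure & Approximate Privacy.** Statistical query classes, parities and one-way sequences all have efficient pure DP learners [BDMN05, KLN+11, Bun20]. The hard classes of [BZ16, BCD24] are hard even under approximate DP. None of these examples answers the following question.

> Q1. *Does efficient approximate DP learning imply efficient pure DP learning?*

We show that it does not, even when $\delta$ is subexponentially small.

**Theorem 1.2** (Informal, see Corollary 3.1). *Assume subexponentially secure indistinguishability obfuscation and SXDH. Then some concept class over $\{0,1\}^d$ has a polynomial-time $(\varepsilon,2^{-d^{\Omega(1)}})$-DP learner and no polynomial-time pure DP learner.*

The value of $\delta$ is close to a natural limit. A learner with $\ell$-bit hypotheses can be made pure once $\delta\ll2^{-\ell}$ (Proposition 3.2), and our learner has $\delta=2^{-\ell^{\Omega(1)}}$.

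**Amplifying Privacy.** The failure probability of a learner can be made exponentially small at polynomial cost. Subsampling decreases $\delta$, but only in proportion to the number of samples.

> Q2. *Can an efficient transformation decrease $\delta$ by more than a polynomial factor?*

The answer is negative at every scale in our range.

**Theorem 1.3** (Informal, see Theorem 2.1). *Under the same assumptions, for every efficiently computable $R\le 2^{d^{\Omega(1)}}$, there is a class that has a polynomial-time $(1,\delta)$-DP learner if and only if $\delta\ge 1/(R\cdot\mathrm{poly}(d))$.*

Our reductions lose only a factor polynomial in $d$ and $R$. Ordinary polynomial security therefore separates $\delta=n^{-c}$ from negligible $\delta$, for every constant $c$.

**The Computational Landscape of Stability.** The class of Theorem 1.2 is efficiently learnable

1. online, with one mistake;
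2. with approximate DP and subexponentially small $\delta$.

It is not efficiently learnable

3. with pure, concentrated or Rényi DP;
4. replicably.

**Caveats.** Our assumptions are much stronger than one-way functions and are similar in kind to those of [BZ16, BCD24]. Like those works, we fix $\delta$ as a function of the problem size. One could instead require a learner that runs in time $\mathrm{poly}(d,\log(1/\delta))$ for *every* $\delta>0$. Theorem 1.3 shows that this is strictly stronger than requiring a negligible $\delta$. We do not determine whether it implies efficient pure DP learning.

### 1.2 Related Work

**Computational Separations in Stability.** Bun and Zhandry [BZ16] separated efficient PAC learning from efficient private learning. Bun, Cohen and Desai [BCD24] did so with a class that is efficiently online learnable. Conversely, neither private learning [Bun20] nor replicable learning [KKVZ24] implies efficient online learning. Bun et al. [BGH+23] separated privacy from replicability for a statistical task built from rerandomizable encryption. Noivirt, Sorrell and Tsfadia [NST26] gave an efficient replicable learner for parities under all distributions.

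**Pure versus Approximate Privacy.** The two notions can have different sample complexities [BNS13]. Efficiency can raise the sample complexity of proper pure DP learning [BKN10], and it can limit the confidence that a pure DP learner attains [GH22]. In those results an efficient pure learner still exists. We are not aware of an earlier published superpolynomial computational separation between the two kinds of private PAC learning.

**Techniques.** We build on several known ideas.

- Commitments that hide statistically, yet are extractable with small probability, are due to Kalai, Khurana and Sahai [KKS18]. Lombardi, Vaikuntanathan and Wichs [LVW20] combined this idea with pairing-based proofs. Our proof system is that of Groth and Sahai [GS08], with shifted keys.
- Hardness of privacy through traitor tracing originates in [DNR+09], and tracing with small success probability in [GKRW18]. Our hybrids over users follow [BSW06, BZ14], and the second-moment step follows [KMUZ16].
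- We use the punctured programs of [SW14]. As in [BZ16], perfectly sound proofs exclude malformed examples.

What is new is a learning problem in which the rare extraction event is the only obstacle to pure privacy, together with a proof that no efficient learner can avoid that event.

### 1.3 Notation

We write $\kappa$ for the security parameter and $d=\mathrm{poly}(\kappa)$ for the dimension. The number of samples is $n$, and $\alpha,\beta$ are the error and the failure probability. We identify $\{0,1\}^\kappa$ with $\{0,\dots,2^\kappa-1\}$ and write $[R]=\{1,\dots,R\}$.

## 2 A Hierarchy for Efficient Approximate Privacy

Fix a polynomial-time computable integer $R=R(\kappa)$ with $1\le R\le2^{\sqrt\kappa}$. Call a quantity **tiny** if its absolute value is $(\kappa R)^{-\omega(1)}$.

**Assumption $\mathsf H(R)$.** There exist a perfectly correct indistinguishability obfuscator, a length-doubling pseudorandom generator, and bilinear groups satisfying SXDH, against which every nonuniform polynomial-time distinguisher has tiny advantage.

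Appendix A defines these objects. For polynomial $R$, this is their standard security. See [JLS21] for a construction of obfuscation from well-studied assumptions.

**Theorem 2.1.** *Assume $\mathsf H(R)$. There is a class $\mathscr C_R$ over $\{0,1\}^d$, whose concepts have polynomial-length descriptions and are evaluable in polynomial time, for which the following hold.*

*(a) $\mathscr C_R$ has a polynomial-time online learner that makes at most one mistake.*

*(b) For all $\alpha,\beta,\varepsilon\in(0,1)$ and all $n\ge n_0=\mathrm{poly}(\kappa,1/\alpha,1/\varepsilon,\log(1/\beta))$, there is an $n$-sample $(\alpha,\beta)$-PAC learner for $\mathscr C_R$ that runs in time $\mathrm{poly}(n)$ and is $(\varepsilon,\delta)$-DP with*
$$\delta=\frac{12\kappa}{\alpha nR}.$$
*Its hypotheses have length $\mathrm{poly}(\kappa)$. The polynomial bounds on $d$, $n_0$ and the hypothesis length do not depend on $R$.*

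*(c) Suppose that a polynomial-time $n$-sample $(1/8,1/8)$-PAC learner for $\mathscr C_R$ is $(\varepsilon,\delta)$-DP with $\varepsilon=O(\log(\kappa R))$. Then, for all sufficiently large $\kappa$,*
$$\delta\ge\frac1{6nR}.$$

We describe the idea here and give the proofs in Appendices B to D.

Each example contains a *position* $a$, an unforgeable *token* for $a$, and an obfuscated *gate*. The gate releases the example's label to anyone who proves possession of a token whose position differs from $a$ in a specified coordinate. So an example cannot open its own gate, but it can open the gates at all other positions. A good hypothesis is a short list of such proofs.

Every proof carries a *tag* $r\in[R]$, which the prover chooses. For all but at most two tags, the proof is perfectly independent of the token used. A learner that picks a random tag therefore depends on its choice of tokens with probability only $O(1/R)$. This gives (b).

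For (c), we disable the tags of a test example's gate one at a time. Once all are disabled, the label is hidden. Some tag $q$ must therefore account for an $\Omega(1/R)$ part of the hypothesis's accuracy. We then alter the public parameters so that proofs with tag $q$ determine their tokens. The learner cannot detect this change, so its hypothesis still relies on $q$. Finally, we disable positions one at a time within tag $q$. Only positions in the training set can affect the hypothesis, and this dependence forces $n\delta=\Omega(1/R)$.

## 3 Efficient Approximate Privacy and Stronger Stability Notions

**Corollary 3.1.** *Under $\mathsf H(R)$, no polynomial-time PAC learner for $\mathscr C_R$ is pure DP, zero-concentrated DP, or Rényi DP of a fixed order $\lambda>1$, with constant privacy parameter. The class is also not replicably learnable in polynomial time. On the other hand, for constant $\alpha,\beta,\varepsilon$:*

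*(i) If the primitives have distinguishing advantage at most $2^{-\kappa^{c}}$ for some constant $c\in(0,1]$, we may take $R=2^{\lfloor\kappa^{c/2}\rfloor}$. Then $\mathscr C_R$ has an efficient learner with $\delta=2^{-d^{\Omega(1)}}$.*

*(ii) If the primitives are polynomially secure, then for every constant $c$ there is a polynomial $R$ such that $\mathscr C_R$ has an efficient learner with $\delta\le n^{-c}$, and none with negligible $\delta$ and $\alpha,\beta\le1/8$.*

*Proof.* The claim on pure DP and items (i) and (ii) follow directly from Theorem 2.1. For (ii), take $n=n_0$ and then choose $R$.

Rényi DP of order $\lambda$ with parameter $\tau$ implies $(\tau+\ln(1/\delta)/(\lambda-1),\delta)$-DP for every $\delta\in(0,1)$ [Mir17]. Taking $\delta=1/(7nR)$ contradicts Theorem 2.1(c). Zero-concentrated DP implies Rényi DP of order 2 by definition.

An efficient replicable learner can be converted into a $(1,\delta)$-DP learner with overhead polynomial in $\log(1/\delta)$ [GKM21, BGH+23]. Taking $\delta=2^{-\kappa}$ again contradicts Theorem 2.1(c). ∎

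The following folklore observation shows that the exponent in (i) is optimal up to a polynomial, as a function of the hypothesis length.

**Proposition 3.2.** *Let $\mathcal A$ be $(\varepsilon,\delta)$-DP with outputs in $\{0,1\}^\ell$, where $\delta\le\varepsilon\beta2^{-\ell}$. Replacing its output by a uniform string with probability $\beta$ gives a pure $2\varepsilon$-DP algorithm.*

*Proof.* Let $P,Q$ be the new output distributions on neighboring datasets. Every output $o$ has $Q(o)\ge\beta2^{-\ell}$. Hence $P(o)\le e^\varepsilon Q(o)+\delta\le(e^\varepsilon+\varepsilon)Q(o)\le e^{2\varepsilon}Q(o)$. ∎

## 4 Conclusion

Efficient approximate DP learning forms a strict hierarchy indexed by $\delta$, and every level we construct is strictly more powerful than efficient pure DP learning. Two questions remain open. Can obfuscation be removed from the assumptions? Does a learner that runs in time $\mathrm{poly}(d,\log(1/\delta))$ for every $\delta$ yield an efficient pure DP learner?

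## A Notation and Preliminaries

Throughout, *indistinguishable* means that nonuniform polynomial-time distinguishers have tiny advantage. Square roots and $\mathrm{poly}(\kappa R)$ multiples of tiny quantities are tiny. Some of our reductions depend on an index, such as a tag or a position. Their bounds hold uniformly in that index, because a nonuniform distinguisher can hardwire the worst one.

### A.1 Cryptographic Primitives

**Obfuscation.** The polynomial-time algorithm $\mathsf{iO}$ maps a circuit to a circuit computing the same function, for every choice of its coins. If $C,C'$ have the same size and compute the same function, then $\mathsf{iO}(C)$ and $\mathsf{iO}(C')$ are indistinguishable. By averaging, this remains true when $C,C'$ are sampled together with auxiliary information. We pad each circuit to the largest size of the circuits that replace it in the proofs.

**Pseudorandomness.** Let $g:\{0,1\}^\kappa\to\{0,1\}^{2\kappa}$ be the pseudorandom generator. The construction of [GGM86] gives, with polynomial security loss, a *puncturable* pseudorandom function $F_K:\{0,1\}^\kappa\to\{0,1\}^\kappa$ (see [SW14]). That is, for each $i$ there is a key $K\{i\}$ that evaluates $F_K$ everywhere except at $i$, and $F_K(i)$ is indistinguishable from uniform given $K\{i\}$. We write $f_K(a)$ for the first bit of $F_K(a)$.

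**Bilinear groups.** For each $\kappa$ we have fixed, efficiently computable groups $\mathbb G_1,\mathbb G_2,\mathbb G_T$ of prime order $p>2^\kappa$. Their elements have unique and efficiently recognizable encodings. We write $[z]_t$ for $z$ times the generator of $\mathbb G_t$, entrywise for matrices. The pairing computes $[zz']_T$ from $[z]_1$ and $[z']_2$. SXDH states that, for $t=1,2$ and uniform $y,z,w\in\mathbb Z_p$, the triple $[(y,z,yz)]_t$ is indistinguishable from $[(y,z,w)]_t$.

**Commitments.** Let $\mathsf{Com}$ be bitwise ElGamal encryption in $\mathbb G_1$, with the public key included in the output. It is perfectly binding, and it is computationally hiding under SXDH.

### A.2 Proofs with Hiding and Binding Keys

A *key* is a pair $k=([U]_1,[W]_2)$, where $U,W\in\mathbb Z_p^{2\times2}$ and $U_{11}=W_{11}=1$. It is *hiding* if both matrices are invertible, and *binding* if both are singular. Let $k+r$ be the key obtained by adding $r$ to $U_{22}$ and $W_{22}$. It is computable from $k$ and $r$.

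**Lemma A.1.**

*(i) For every key $k$, at most two $r\in[R]$ make $k+r$ non-hiding.*

*(ii) A uniform key is hiding with probability at least $1-2/p$.*

*(iii) For every $q$, a uniform key is indistinguishable from a key $k$ chosen uniformly subject to $k+q$ being binding.*

*Proof.* Adding $r$ to the lower right entry adds $r$ to the determinant. This gives (i) and (ii). The key $k+q$ is binding exactly when $(U_{12},U_{21},U_{22}+q)$ and $(W_{12},W_{21},W_{22}+q)$ are Diffie–Hellman triples. Two applications of SXDH give (iii). ∎

The next lemma is a special case of [GS08]. We include the proof because we need it for all keys, including adversarial ones.

**Lemma A.2.** *There is a polynomial-time noninteractive proof system for circuit satisfiability, with deterministic verification, such that:*

*(i) Under every key, honestly generated proofs are always accepted.*

*(ii) Under a binding key, a satisfying input can be extracted efficiently from every accepted proof, given $U_{21}$.*

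*(iii) For every hiding key $k$ and every circuit $A$, satisfiable or not, there is a distribution $\mathsf D(k,A)$ that is efficiently samplable given $U,W$. An honest proof made from any satisfying input has exactly this distribution.*

*Proof.* Write $A$ with NAND gates and wires $1,\dots,m$. Introduce variables $x_s,y_s$ for each wire $s$, and set $x_0=y_0=1$. Impose the equations

- $x_sy_0=x_0y_s$ and $x_sy_s=x_sy_0$, for every wire $s$;
- $x_ty_0+x_sy_{s'}=x_0y_0$, for every gate $t=\mathrm{NAND}(s,s')$;
- $x_my_0=x_0y_0$, for the output wire $m$.

Each has the form $\sum_{s,t}\gamma_{st}x_sy_t=0$. Their solutions over $\mathbb Z_p$ are exactly the pairs $x=y$ that describe an accepting Boolean computation.

Let $\mathbf e=(0,1)^\top$. Given wire values $x$, the prover draws uniform $\rho_s,\tau_s\in\mathbb Z_p^2$ for $s\ge1$ and sets $\rho_0=\tau_0=0$. It publishes $[c_s]_1$ and $[d_s]_2$ for $s\ge 1$, where
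$$c_s=x_s\mathbf e+U\rho_s,\qquad d_s=x_s\mathbf e+W\tau_s .$$
For each equation it draws a uniform $Z\in\mathbb Z_p^{2\times2}$ and publishes $[\Pi]_2$ and $[\Theta]_1$, where
$$\Pi=\sum_{s,t}\gamma_{st}\rho_sd_t^\top+ZW^\top,\qquad \Theta=\sum_{s,t}\gamma_{st}x_s\mathbf e\,\tau_t^\top-UZ .$$
All of these are computable from the key. The verifier sets $c_0=d_0=\mathbf e$ and uses the pairing to check, for each equation,
$$\sum_{s,t}\gamma_{st}c_sd_t^\top=U\Pi+\Theta W^\top. \tag{1}$$

Part (i) follows from $c_sd_t^\top=x_sx_t\mathbf e\mathbf e^\top+x_s\mathbf e\tau_t^\top W^\top+U\rho_sd_t^\top$.

For (ii), let $u=(-U_{21},1)^\top$ and $w=(-W_{21},1)^\top$. Then $u^\top U=0$, $W^\top w=0$ and $u^\top\mathbf e=w^\top\mathbf e=1$. Multiply (1) by $u^\top$ on the left and by $w$ on the right. This shows that $x_s=u^\top c_s$ and $y_s=w^\top d_s$ solve all the equations. Each $x_s$ is therefore a bit, and it can be read from $[u^\top c_s]_1$.

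For (iii), invertibility makes all the $c_s,d_s$ with $s\ge1$ and all the matrices $\Theta$ independent and uniform. Equation (1) then determines each $\Pi$. This defines $\mathsf D(k,A)$ without reference to a witness, and shows how to sample it from $U,W$. ∎

### A.3 Tokens

For $N\le2^\kappa$, let $C_{N,K}$ be the circuit that accepts $(i,\sigma)$ if and only if $i<N$ and $g(\sigma)=g(F_K(i))$. We call an accepted $\sigma$ a *token* for position $i$. Let $C^{-i}_{N,K}$ be the same circuit, except that it rejects every input with position $i$.

**Lemma A.3.** *For every $i<N$ and uniform $K$, the pairs $(\mathsf{iO}(C_{N,K}),K\{i\})$ and $(\mathsf{iO}(C^{-i}_{N,K}),K\{i\})$ are indistinguishable.*

*Proof.* Replace $C_{N,K}$ by the equivalent circuit that uses $K\{i\}$ and the hardwired value $z=g(F_K(i))$. Replace $F_K(i)$ by a uniform string, and then replace $z$ by a uniform $2\kappa$-bit string. Except with probability $2^{-\kappa}$, this $z$ is outside the image of $g$. In that case the circuit is equivalent to $C^{-i}_{N,K}$, and we apply the security of $\mathsf{iO}$ once more. ∎

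## B The Concept Class

**Parameters.** A concept is specified by an integer $N\le2^\kappa$, two function keys $K,K'$, and the coins used to form
$$\mathsf{pp}=(V,\mathsf{com},k_0,k).$$
Here $V=\mathsf{iO}(C_{N,K})$ and $\mathsf{com}=\mathsf{Com}(K')$. The proof key $k_0$ is binding, and the proof key $k$ is arbitrary.

**Gates.** For $j\in[\kappa]$ and $v\in\{0,1\}$, let $A_{j,v}$ be the circuit that accepts $(i,\sigma)$ if and only if $i_j=v$ and $V(i,\sigma)=1$. For a position $a$ and a bit $b$, define
$$\Gamma_{a,b}(j,r,\pi)=\begin{cases}b&\text{if } r\in[R]\text{ and }\pi\text{ is an accepted proof for }A_{j,1-a_j}\text{ under }k+r,\\ 0&\text{otherwise.}\end{cases}$$
Tags are written with $\kappa+1$ bits, so the size bounds do not depend on $R$.

**Examples.** Let $B_{a,G}$ be the circuit that accepts $(K'',\omega,\omega')$ if and only if
$$\mathsf{com}=\mathsf{Com}(K'';\omega)\quad\text{and}\quad G=\mathsf{iO}(\Gamma_{a,f_{K''}(a)};\omega').$$
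A point $x\in\{0,1\}^d$ is parsed into fixed-length fields $(\mathsf{pp}',a,\sigma,G,\xi)$. It is *valid for* $\mathsf{pp}$ if

- $\mathsf{pp}'=\mathsf{pp}$;
- $V(a,\sigma)=1$;
- $\xi$ is an accepted proof for $B_{a,G}$ under $k_0$.

Validity can be tested efficiently from $\mathsf{pp}$. The concept labels $x$ by $f_{K'}(a)$ if $x$ is valid, and by $0$ otherwise. The class $\mathscr C_R$ consists of all such concepts.

**Lemma B.1.** *Let $x=(\mathsf{pp},a,\sigma,G,\xi)$ be valid for the parameters of a concept. Let $r\in[R]$, and let $\pi$ be an accepted proof for $A_{j,1-a_j}$ under $k+r$. Then $G(j,r,\pi)$ is the label of $x$.*

*Proof.* Since $k_0$ is binding, $B_{a,G}$ is satisfiable by Lemma A.2(ii). Since $\mathsf{Com}$ is perfectly binding, the satisfying input has $K''=K'$. So $G$ computes $\Gamma_{a,f_{K'}(a)}$. ∎

## C Efficient Learners for $\mathscr C_R$

Both learners use hypotheses of the form
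$$h=(\mathsf{pp}^\circ,a^\circ,b^\circ,r,\pi_1,\dots,\pi_\kappa),$$
where $\pi_j$ is a proof for $A_{j,a^\circ_j}$ with tag $r$. On a point $x$ with position $a$ and gate $G$, the hypothesis outputs

- $0$, if $x$ is not valid for $\mathsf{pp}^\circ$;
- $b^\circ$, if $x$ is valid and $a=a^\circ$;
- $G(j,r,\pi_j)$ otherwise, where $j$ is the first coordinate with $a_j\ne a^\circ_j$.

Lemma B.1 gives the following property.

> $(\ast)$ If $\mathsf{pp}^\circ=\mathsf{pp}$ and all the proofs are accepted, then $h$ can err only on valid points with position $a^\circ$. It makes no errors if, in addition, $b^\circ=f_{K'}(a^\circ)$.

### C.1 Proof of Theorem 2.1(a)

Predict $0$ until the first mistake. That example is positive, so it contains $\mathsf{pp}$, a position $a^\circ$ with $f_{K'}(a^\circ)=1$, and a token for $a^\circ$. The position and token satisfy every $A_{j,a^\circ_j}$. Use them to generate the $\kappa$ proofs with tag $1$, and set $b^\circ=1$. By $(\ast)$, there are no further mistakes. ∎

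### C.2 Proof of Theorem 2.1(b)

Let $Q=2d+\kappa+2$ and $\eta=\alpha/20$. Let $\zeta$ be the largest power of two that is at most $\varepsilon/(4Q)$.

We *estimate* the frequency of a predicate by randomized response. Each example reports the predicate's value with probability $(1+\zeta)/2$, and the opposite value otherwise. If $\bar y$ is the mean report, the estimate is $1/2+(\bar y-1/2)/\zeta$. Each estimate is pure $4\zeta$-DP. By Hoeffding's inequality, it is within $\eta/2$ of the empirical frequency except with probability
$$\theta=2\exp(-n\zeta^2\eta^2/2).$$

**Algorithm 1** (Private Learner for $\mathscr C_R$)

1. For each coordinate $t\in[d]$ and bit $v$, estimate the frequency of positive examples with $x_t=v$. Let $x^\circ_t$ be the bit with the larger estimate. Read $\mathsf{pp}^\circ$ and $a^\circ$ from $x^\circ$. The circuits $A_{j,v}$ and the key $k$ below are those of $\mathsf{pp}^\circ$.
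2. For $j\in[\kappa]$, let $E_j\subseteq[n]$ index the examples whose position and token satisfy $A_{j,a^\circ_j}$. If $\mathsf{pp}^\circ$ does not parse, let $E_j=\emptyset$. Compute an estimate $\hat e_j$ of $|E_j|/n$.
3. Compute estimates $\hat\mu$ of the frequency of positive examples, and $\hat\nu$ of the frequency of positive examples with position $a^\circ$. Set $b^\circ=\mathbf 1[\hat\nu>\alpha/2]$.
4. If $\hat\mu<3\alpha/4$, or $\hat e_j<\alpha/4$ for some $j$, return the all-zero hypothesis.
5. If some $E_j$ is empty, return the all-zero hypothesis. Otherwise draw $r\in[R]$ uniformly. For each $j$, draw a uniform index in $E_j$, and use that example to generate a proof $\pi_j$ for $A_{j,a^\circ_j}$ under $k+r$. Return $(\mathsf{pp}^\circ,a^\circ,b^\circ,r,\pi_1,\dots,\pi_\kappa)$.

We first analyze the algorithm with exact uniform sampling.

**Correctness of Algorithm 1.** Across all values of $x^\circ$, the algorithm can use at most $Q2^d$ predicates. By Hoeffding's inequality and a union bound, for $n\ge n_0$ all its estimates are within $\eta$ of their population values with probability at least $1-\beta/2$. Condition on this event. Let $\mu$ and $\nu$ be the population values estimated in Step 3.

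All positive examples contain the same $\mathsf{pp}$. Hence $\mathsf{pp}^\circ=\mathsf{pp}$ whenever $\mu>2\eta$.

Suppose $\mu>\alpha$. By Step 1, the positive examples with $a_j=a^\circ_j$ have mass at least $\mu/2-\eta$, and they all satisfy $A_{j,a^\circ_j}$. So $\hat e_j\ge\alpha/2-2\eta>\alpha/4$, and also $\hat\mu>3\alpha/4$. The same concentration bounds show that every $E_j$ is nonempty. Thus the algorithm returns the all-zero hypothesis only when $\mu\le\alpha$, in which case that hypothesis is accurate.

If the algorithm returns proofs, then $\mu\ge3\alpha/4-\eta>2\eta$, so $(\ast)$ applies. If $b^\circ=1$, then $\nu>0$, so $f_{K'}(a^\circ)=1$ and the error is zero. If $b^\circ=0$, the error is $\nu\le\alpha/2+\eta<\alpha$.

**Privacy of Algorithm 1.** Let $S,S'$ be arbitrary neighboring datasets, not necessarily realizable. Let $T$ be the list of all $Q$ estimates. By composition, $T$ is pure $\varepsilon$-DP. It determines everything before Step 5.

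Call $T$ *bad* if it passes Step 4 although $|E_j(S)|<\alpha n/5$ for some $j$. On input $S$, this has probability at most $\kappa\theta$.

Fix a list $T$ that passes Step 4 and is not bad. All the sets $E_j(S)$ and $E_j(S')$ are then nonempty. Run Step 5 on both datasets with the same tag $r$.

- If $k+r$ is hiding, the two outputs are identically distributed by Lemma A.2(iii).
- Otherwise, for each $j$, couple the two choices so that they select the same unchanged example except with probability at most $5/(\alpha n)$. The outputs then differ with probability at most $5\kappa/(\alpha n)$.

By Lemma A.1(i), the second case has probability at most $2/R$. So, given $T$, the output distributions are within total variation distance $10\kappa/(\alpha nR)$. They are equal for lists that stop at Step 4. Therefore, for every event $\mathcal E$,
$$\Pr_S[\mathcal E]\le\sum_T\Pr_S[T]\Pr_{S'}[\mathcal E\mid T]+\frac{10\kappa}{\alpha nR}+\kappa\theta\le e^\varepsilon\Pr_{S'}[\mathcal E]+\frac{10\kappa}{\alpha nR}+\kappa\theta .$$

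To run in strict polynomial time, use truncated rejection sampling with total variation error at most $2^{-n}$. This adds at most $2^{-n}$ to the failure probability and $(1+e^\varepsilon)2^{-n}$ to $\delta$. Since $\log_2R\le\kappa$, a polynomial $n_0$ ensures, for all $n\ge n_0$, that $2^{-n}\le\beta/2$ and
$$\kappa\theta+(1+e^\varepsilon)2^{-n}\le\frac{2\kappa}{\alpha nR}. \qquad ∎$$

## D Proof of Theorem 2.1(c)

Let $\mathcal A$ be a learner as in the statement, and set
$$N=\lceil100\,e^\varepsilon n^2R\rceil .$$
Then $N\le\mathrm{poly}(\kappa R)$, so $N\le2^\kappa$ for large $\kappa$. All inequalities below are for sufficiently large $\kappa$.

### D.1 The Real and Simulated Experiments

Draw a concept with this $N$, using uniform $K,K'$, a uniform binding key $k_0$, and a uniform key $k$. To generate a labeled example, draw $a<N$ uniformly, let $b=f_{K'}(a)$, and output
$$\big((\mathsf{pp},a,F_K(a),G,\xi),\,b\big).$$
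Here $G$ is a fresh obfuscation of $\Gamma_{a,b}$, and $\xi$ is an honest proof for $B_{a,G}$. This distribution is realizable.

Run $\mathcal A$ on a set $S$ of $n$ independent examples to obtain $h$. The experiment *succeeds* if $h$ labels a fresh test example correctly. The PAC guarantee gives success probability at least $3/4$.

Now replace $k_0$ by a uniform key. The experiment does not use the discrete logarithms of $k_0$, so by Lemma A.1(iii) the change is indistinguishable. Next, sample every proof $\xi$, in the training set and in the test example, from $\mathsf D(k_0,B_{a,G})$. By Lemmas A.1(ii) and A.2(iii), this changes the experiment by at most $2/p$ in total variation. If $k_0$ is not hiding, use a fixed string as the proof.

Call the result the *simulated experiment*. It succeeds with probability at least $3/4-\text{tiny}$. From now on all proofs $\xi$ are simulated, so we may put any circuit in the test example. The training examples always use the gates $\Gamma_{a,b}$. The datasets need not be realizable any more, but the privacy guarantee of $\mathcal A$ applies to all datasets.

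### D.2 Finding an Influential Tag

For $0\le q\le R$, let $\Gamma^q_{a,b}$ agree with $\Gamma_{a,b}$, except that it outputs $0$ on all tags $r\le q$. Take $\Gamma^0_{a,b}=\Gamma_{a,b}$. Let $s_q$ be the success probability of the simulated experiment when the test gate is an obfuscation of $\Gamma^q_{a,b}$.

**Lemma D.1.** *There is $q\in[R]$ with $s_{q-1}-s_q\ge0.23/R$.*

*Proof.* We know that $s_0\ge3/4-\text{tiny}$. To bound $s_R$, make three indistinguishable changes.

1. Replace $\Gamma^R_{a,b}$ by a fixed all-zero circuit, to which it is equivalent.
2. Replace $\mathsf{com}$ by a commitment to zero. Its opening is unused, since the proofs are simulated.
3. Replace $f_{K'}$ by a random function.

The test label is now a uniform bit independent of $h$ and the test point, unless the test position occurs in $S$. Hence
$$s_R\le\tfrac12+n/N+\text{tiny}\le0.51+\text{tiny}.$$
The differences $s_{q-1}-s_q$ sum to at least $0.23$, and the claim follows. ∎

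Fix such a $q$. From now on, draw $k$ uniformly subject to $k+q$ being binding. The experiments defining $s_{q-1}$ and $s_q$ do not use the discrete logarithms of $k$. By Lemma A.1(iii), their difference remains at least $0.23/R-\text{tiny}$.

### D.3 Attributing the Influence to Positions

For $0\le i\le N$, let $\Gamma^{q,i}_{a,b}$ agree with $\Gamma^{q-1}_{a,b}$, with one exception. On an accepted proof with tag $q$, it extracts a satisfying input $(i',\sigma)$ using Lemma A.2(ii), and it outputs $0$ if $i'<i$.

An extracted input satisfies $V(i',\sigma)=1$ and $i'_j\ne a_j$. In particular, $i'<N$ and $i'\ne a$. This gives the functional equivalences
$$\Gamma^{q,0}_{a,b}\equiv\Gamma^{q-1}_{a,b},\qquad \Gamma^{q,N}_{a,b}\equiv\Gamma^{q}_{a,b},\qquad \Gamma^{q,a}_{a,b}\equiv\Gamma^{q,a+1}_{a,b}. \tag{2}$$

Let $\mathsf{st}$ consist of all coins of the setup, including the discrete logarithms of both proof keys. Draw a test position $a$ and let $b=f_{K'}(a)$. Let $x^{(i)}$ be a test point at position $a$ whose gate is an obfuscation of $\Gamma^{q,i}_{a,b}$. The coins for obfuscation and proof simulation are independent across $i$. For $i<N$, define
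$$Y_i=\mathbf 1[a\ne i]\Big(\mathbf 1[h(x^{(i)})=b]-\mathbf 1[h(x^{(i+1)})=b]\Big),\qquad \Delta_i(h,\mathsf{st})=\mathbb E[Y_i\mid h,\mathsf{st}].$$

The sum $\sum_iY_i$ telescopes, apart from the omitted term $i=a$. That term has tiny expectation, by the last equivalence in (2) and the security of $\mathsf{iO}$. The first two equivalences in (2) then give
$$\mathbb E\sum_{i<N}\Delta_i\ge\frac{0.22}{R}. \tag{3}$$

Let $P$ be the set of positions that occur in $S$.

**Lemma D.2.** *The quantity $\max_{i<N}\mathbb E\big[|\Delta_i|\,\mathbf 1[i\notin P]\big]$ is tiny.*

*Proof.* Fix $i$. Let $Y_i'$ be a copy of $Y_i$ that is independent of it given $(h,\mathsf{st},S)$. Put $X=\mathbf 1[i\notin P]\,Y_iY_i'$. Then
$$\mathbb E[X]=\mathbb E\big[\Delta_i^2\,\mathbf 1[i\notin P]\big].$$

The variable $X\in\{-1,0,1\}$ can be sampled in polynomial time from $(V,K\{i\})$. To do so, draw the rest of the setup, and then the $n$ training positions and the two test positions. If any of them equals $i$, output $0$. Otherwise $K\{i\}$ supplies all the tokens needed to build the examples, run $\mathcal A$, and evaluate $h$.

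By Lemma A.3, replacing $V$ by $\mathsf{iO}(C^{-i}_{N,K})$ throughout changes $\mathbb E[X]$ by a tiny amount. After this replacement, $V$ accepts no token for $i$, so no accepted proof with tag $q$ has extracted position $i$. Thus $\Gamma^{q,i}_{a,b}\equiv\Gamma^{q,i+1}_{a,b}$ for all $a,b$.

We may therefore obfuscate $\Gamma^{q,i}_{a,b}$ in place of $\Gamma^{q,i+1}_{a,b}$ in the computation of $Y_i$, again with a tiny change. Given $\mathsf{st}$, $S$, $h$, $a$ and $Y_i'$, the two indicators whose difference appears in $Y_i$ are now identically distributed. So $X$ has mean zero in this last experiment.

Hence the original $\mathbb E[X]$ is tiny. The Cauchy–Schwarz inequality completes the proof. ∎

Since $N\le\mathrm{poly}(\kappa R)$, the positions outside $P$ contribute a tiny amount to (3) in total. Let $a^1,\dots,a^n$ be the training positions. Then
$$\sum_{t=1}^n\mathbb E\,\big|\Delta_{a^t}(\mathcal A(S),\mathsf{st})\big|\ \ge\ \mathbb E\sum_{i\in P}|\Delta_i|\ \ge\ \frac{0.21}{R}. \tag{4}$$

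### D.4 Applying Privacy

Fix $t\in[n]$, and let $S^t$ be $S$ with its $t$-th example replaced by an independent one. Conditional on $\mathsf{st}$, $S$ and $S^t$, the map $h\mapsto|\Delta_{a^t}(h,\mathsf{st})|$ is a fixed function with values in $[0,1]$. Integrating Definition 1.1 over its level sets, and then averaging, gives
$$\mathbb E\,\big|\Delta_{a^t}(\mathcal A(S),\mathsf{st})\big|\le e^\varepsilon\,\mathbb E\,\big|\Delta_{a^t}(\mathcal A(S^t),\mathsf{st})\big|+\delta .$$

The position $a^t$ is uniform and independent of $(\mathsf{st},S^t)$, and $(\mathsf{st},S^t)$ is distributed as $(\mathsf{st},S)$. It occurs in $S^t$ with probability at most $n/N$. By Lemma D.2, the expectation on the right is therefore at most $n/N+\text{tiny}$.

Summing over $t$ and using (4) and the choice of $N$,
$$\frac{0.21}{R}\le\frac{e^\varepsilon n^2}{N}+\text{tiny}+n\delta\le\frac{0.01}{R}+\text{tiny}+n\delta .$$
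Hence $\delta\ge1/(6nR)$ for all sufficiently large $\kappa$. ∎
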